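\documentclass[preprint,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}

\title{Forgetting history at every scale gives a deterministic
 $(1+\varepsilon)k$-competitive $k$-server algorithm in polynomial time
 on finite metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
 The Work Function Algorithm (WFA) attains the optimal deterministic
 competitive ratio $k$ for the $k$-server problem \cite{CKZ}. In its known
 implementations, however, the time spent on a request is either
 exponential in $k$ or grows with the number of past requests.

 Colussi \cite{Colussi} showed that on a finite space WFA can periodically
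 discard its history at a small loss. The length of the history that has to
 be kept is proportional to the aspect ratio, which can be exponential in
 the size of the description of the space.

 We show that history can be forgotten separately at every scale of
 distances. For every $\varepsilon\in(0,1]$ and every $n$-point metric,
 given in advance, with integer distances and diameter $\Delta$, we obtain a
 deterministic $(1+\varepsilon)k$-competitive algorithm whose memory and
 worst-case time per request are
 $n^{O(1/\varepsilon)}(\log 4\Delta)^{O(1)}$. For fixed $\varepsilon$ this
 is polynomial, and the ratio is within a factor $1+\varepsilon$ of the best
 that a deterministic algorithm can achieve with unlimited computation.
\end{abstract}

\maketitle

\section*{Introduction}

An on-line algorithm has to answer each input before it sees the following
one. After Sleator and Tarjan \cite{ST}, it is called $\alpha$-competitive
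if on every input sequence it pays at most $\alpha$ times the optimal
off-line cost $\Opt$, plus a constant independent of the sequence.

In the $k$-server problem \cite{MMS} the inputs are points of a metric space
$(V,d)$, called requests. One of $k$ servers has to be brought to each
request, and the cost is the total distance covered. A \emph{configuration}
is a multiset of $k$ points. The distance between two configurations is the
cost of a cheapest matching between them.

On a space with more than $k$ points no deterministic algorithm has ratio
below $k$ \cite{MMS}. The Work Function Algorithm (WFA) was shown to have
ratio at most $2k-1$ by Koutsoupias and Papadimitriou \cite{KP}, and
recently to have ratio $k$ by Coester, Koutsoupias and Zbysi\'nski
\cite{CKZ}.

These results leave open how much computation a good ratio requires. WFA
needs the optimal cost of serving the past requests and ending in a given
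configuration. One can store this value for each of the exponentially many
configurations, or solve a flow problem on the whole history
\cite{RBM,RS}. Keeping only a window of fixed length destroys
competitiveness \cite{RM}. Colussi \cite{Colussi} showed that one may
instead restart whenever the cost paid is large compared with the diameter.
With integer distances and diameter $\Delta$ this gives a time per request
polynomial in $k$ and $\Delta$.

Following Coester and Cosson \cite{CC}, we say that an algorithm for
$n$-point metrics runs in \emph{polynomial time} if its time per request is
polynomial in $n$ and $\log\Delta$. On trees, ratio $k$ is achieved in
polynomial time by Double Coverage \cite{CL}. On general metrics the recent
progress uses randomization. Coester and Cosson obtain ratio
$O(\log n\log^2k)$ against oblivious adversaries. The preprint
\cite{OpenAI} obtains $O(\log^2k)$ against the same adversaries, in a time
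that also depends on the logarithm of the number of requests. Against
adaptive on-line adversaries, Huang \cite{Huang} shows that the memoryless
Harmonic algorithm has ratio at most $2k^4$. We know of no earlier
deterministic polynomial time algorithm with ratio $O(k)$ on general finite
metrics. Here we prove the following.

\begin{theorem}
 There is a deterministic on-line algorithm which, given
 $\varepsilon\in(0,1]$, a metric on $n>k$ points with integer distances and
 diameter $\Delta$, and an initial configuration, serves every request
 sequence at cost at most
 \[
  (1+\varepsilon)\,k\cdot\Opt+2k^2\Delta .
 \]
 Its preprocessing time, its worst-case time per request and its memory,
 counted in bit operations and bits, are
 $n^{O(1/\varepsilon)}(\log 4\Delta)^{O(1)}$.
\end{theorem}

The constants in the exponents are absolute but large. We do not obtain
ratio exactly $k$, nor a time bound independent of $n$.

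The algorithm runs a variant of WFA on a short fictitious history. When
enough activity has taken place at some scale, it splits the space into
clusters of that scale. It then remembers only how useful the first, second,
\dots, $k$-th server has been in each cluster over time. The same request is
rewritten in this way once for each range of scales, so we cannot afford a
factor $1+\varepsilon$ at each rewriting. Most of the work goes into showing
that this factor is lost only once.

Section~\ref{sec:cond} gives three conditions under which history can be
rewritten. Section~\ref{sec:cluster} describes the rewriting for given
clusters, Section~\ref{sec:choose} chooses the clusters, and
Section~\ref{sec:alg} assembles the algorithm. The potential we use, and the
representation of work functions by determinants, are those of \cite{CKZ}.
Summarizing a cluster by its costs for each number of servers is an idea of
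Cot\'e, Meyerson and Poplawski \cite{CMP}, developed in \cite{BBMN}. The
random partitions come from \cite{CKR,FRT}, and the final restart from
\cite{Colussi}. We prove the versions of these tools that we need.

\section{Rewriting history while preserving competitiveness.}
\label{sec:cond}

Let $(V,d)$ be as in the Theorem. We enlarge it to a finite metric space
$V^+$ by attaching leaves. For each $x\in V$, each $j\in[k]=\{1,\dots,k\}$
and each \emph{level} $\ell\ge0$ in a finite set fixed in
Section~\ref{sec:choose}, a leaf $\langle x,\ell,j\rangle$ is joined to $x$
by an edge of length $10\cdot2^\ell$. The \emph{base point} of this leaf,
and of $x$ itself, is $x$. The real servers never go to the leaves.
Logarithms are to base 2.

A \emph{step} is a function $p:V^+\to\mathbb{Z}_{\ge0}$, whose values are
called rewards. A \emph{history} is a sequence $\sigma=p_1,\dots,p_T$ of
steps, and its \emph{weight} $|\sigma|$ is the sum of all its rewards. Let
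$X,Y$ be multisets of the same size, at most $k$. In a \emph{schedule} from
$X$ to $Y$ the servers start on $X$ and end on $Y$, and in between each of
them makes \emph{visits} $(t,x)$, with $p_t(x)>0$, at strictly increasing
times $t$. No visit is made by two servers. For a metric $c$ on $V^+$, the
$c$-cost of a schedule is its total length minus the rewards of its visits.

We write $C_c(\sigma;X,Y)$ for the least $c$-cost. It is the value of a
minimum cost flow problem, and
\[
 C_c(\sigma\sigma';X,Y)=\min_Z\,[\,C_c(\sigma;X,Z)+C_c(\sigma';Z,Y)\,].
\]
Every metric $c$ that we use, including $d$, is the distance between base
points plus a pseudometric. Hence optimal schedules have the \emph{shortcut
property}: deleting some visits of a server shortens its route, measured
between base points, by at most the reward of those visits.

The algorithm starts in a configuration $A_0$. It keeps its current
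configuration $A$ and a history $H$, initially empty. Its work function is
$W(Y)=C_d(H;A_0,Y)$. On a request $r$ it computes
\begin{equation}\label{eq:rule}
 p=\min_{a\in A}\,[\,W(A-a+r)+d(a,r)-W(A)\,]
\end{equation}
and moves a minimizing server $a$ to $r$. Since $W$ is 1-Lipschitz, $p$ is
an integer between $0$ and $2\Delta$. If $p>0$, a step with the single
reward $p$ at $r$ is appended to $H$. Thus a request is recorded only with
the strength needed to make the algorithm move. The new work function $W'$
and configuration $A'$ satisfy
\begin{equation}\label{eq:move}
 W'(A')\le W(A')-p=W(A)-d(a,r).
\end{equation}

We now adapt the potential of \cite{CKZ} to this setting. Let $\mathbb{F}$
be the field of rational functions over $\mathbb{Q}$ in countably many
indeterminates. Let $\KK=\mathbb{F}((z))$ and $\OO=\mathbb{F}[[z]]$, and let
$\nu$ denote the least exponent of $z$ in an element of $\KK$. For a
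finitely generated $\OO$-module that spans a coordinate space over $\KK$,
let $\vol$ be the least value of $\nu$ on determinants of its vectors. If
$\LL\subseteq\LL'$ are two such modules, then
$\vol\LL-\vol\LL'=\dim_{\mathbb F}(\LL'/\LL)$.

A \emph{realization} of $H$ is a growing family of pairs
$(x,q)\in V^+\times\KK^k$. At any time it defines the modules
\[
 M_y=\sum_{(x,q)}z^{d(x,y)}\OO q\qquad(y\in V^+),
\]
which satisfy $z^{d(x,y)}M_x\subseteq M_y$. It starts with the pairs
$(a_i,e_i)$, where $A_0=\{a_1,\dots,a_k\}$ and $e_1,\dots,e_k$ is the
standard basis. At a step $p$ we choose $v_y\in M_y$ for every $y$ with
$p(y)>0$, and then add all the pairs $(y,z^{-p(y)}v_y)$. The realization is
\emph{generic} if always $v_y=\sum_{(x,q)}\gamma\,z^{d(x,y)}q$, with a new
indeterminate $\gamma$ in each term.

Regard vectors as linear forms in $e_1,\dots,e_k$. Their products lie in the
space of quadratic forms, which has the basis $e_ie_j$, $i\le j$. Put
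\[
 \LL=\sum_{x,y}z^{-d(x,y)}M_xM_y .
\]
By the triangle inequality, $\LL$ is generated by the products
$z^{-d(x,x')}qq'$, where $(x,q)$ and $(x',q')$ are pairs, possibly equal.
The \emph{potential} $\Psi=\Psi(H)$ is $\vol\LL$ in the generic realization.
For the empty history, $\Psi=-\sum_{i<j}d(a_i,a_j)\ge-k^2\Delta$.

Every realization is obtained from the generic one by substituting elements
of $\OO$ for the indeterminates. The generic determinants lie in
$\mathbb{Z}[\gamma][z,z^{-1}]$, so substitution cannot lower their
valuations. Therefore
\begin{equation}\label{eq:special}
 \vol\LL\ge\Psi(H)\quad\text{in every realization of }H .
\end{equation}

Recall the Lindstr\"om--Gessel--Viennot lemma \cite{GV}: in a weighted
acyclic digraph, a minor of the matrix of path sums is the signed sum of the
weights of the vertex-disjoint path systems joining its rows to its columns.
In the generic realization, the determinant of the vectors of $k$ pairs is
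thus a signed sum over the schedules that end at these pairs. Each schedule
contributes $z^{\text{cost}}$ times a monomial in the indeterminates, and
the monomials are distinct. Hence, in the generic realization,
\begin{equation}\label{eq:det}
 W(\{y_1,\dots,y_k\})=\min\{\nu\det(m_1,\dots,m_k):m_i\in M_{y_i}\}.
\end{equation}
The products $m_im_j$, $i\le j$, lie in $\LL$ and have determinant
$\det(m_1,\dots,m_k)^{k+1}$. So
\begin{equation}\label{eq:upper}
 \Psi\le(k+1)\min_YW(Y).
\end{equation}

\begin{lemma}\label{lem:request}
 Serving a request by rule \eqref{eq:rule} lowers $\Psi$ by at most $kp$.
\end{lemma}

\begin{proof}
 Let $p>0$ and take the generic realization before the request. Put
 $\Lambda=\sum_xz^{-d(r,x)}M_x$, and let $v\in M_r$ be the vector chosen at
 the new step. Choose $m_a\in M_a$, $a\in A$, that attain $W(A)$ in
 \eqref{eq:det}. By Cramer's rule the coefficient of $m_a$ in $v$ has
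 valuation at least $W(A-a+r)-W(A)\ge p-d(a,r)$. Hence
 $z^{-p}v\in\Lambda$.

 It follows that all the new generators of $\LL$, including
 $(z^{-p}v)^2$, lie in $z^{-p}v\Lambda$. Since $v\Lambda\subseteq\LL$, the
 potential falls by at most
 $\dim_{\mathbb F}(z^{-p}v\Lambda/v\Lambda)=kp$.
\end{proof}

Suppose now that between requests the algorithm may replace $H$ by another
history. Let $P$ be the sum of the values \eqref{eq:rule} over the requests
served so far, and let $\Opt$ be their optimal cost from $A_0$. For a number
$0<\eta\le1/6$ consider three conditions.
\begin{itemize}
\item[(A)] The replacements have lowered $\Psi$ by at most $\eta P$ in
 total.
\item[(B)] The replacements have raised $W(A)$, for the configuration $A$
 current at each of them, by at most $\eta P$ in total.
\item[(C)] $\min_YW(Y)\le(1+\eta)\Opt-P+\eta P/k$.
\end{itemize}

\begin{lemma}\label{lem:conditions}
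 If (A), (B) and (C) hold, then $P\le5k\cdot\Opt+2k^2\Delta$, and the
 algorithm has paid at most $(1+16\eta)k\cdot\Opt+2k^2\Delta$.
\end{lemma}

\begin{proof}
 Put $w=\min_YW(Y)$. By \eqref{eq:upper}, Lemma~\ref{lem:request} and (A),
 \[
  (k+1)w\ge\Psi\ge-k^2\Delta-kP-\eta P .
 \]
 With (C) this gives $(1-3\eta)P\le(k+1)(1+\eta)\Opt+k^2\Delta$, and the
 first claim follows. By \eqref{eq:move} and (B), the cost paid is at most
 \[
  -W(A)+\eta P\le kw-\Psi+\eta P\le(1+\eta)k\cdot\Opt+3\eta P+k^2\Delta .
 \]
 Substituting the bound on $P$ gives the second claim.
\end{proof}

\section{Forgetting the inside of a cluster.}
\label{sec:cluster}

Fix a history $p_1,\dots,p_T$, a metric $c$, and a set $K\subseteq V^+$ of
$c$-diameter at most $\delta$. A \emph{quota} is a sequence
$\kappa\in\{0,\dots,k\}^T$. We put
$\|\kappa\|=\sum_t(\kappa_t-\kappa_{t-1})^+$, with $\kappa_0=0$. The best
profit that can be made in $K$ with this quota is
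\[
 F(\kappa)=\max\Big[\sum_tp_t(X_t)-\sum_{t<T}c(X_t,X_{t+1})\Big].
\]
Here $X_t$ ranges over the multisets of $\kappa_t$ points of $K$, the sum
$p_t(X_t)$ counts each point once, and $c(X,X')$ is the least cost of
matching the smaller multiset into the larger.

Write $j^t$ for $t$ copies of $j$. The value of having a $j$-th server up to
time $t$ is
\[
 f_j(t)=F\big(j^t(j-1)^{T-t}\big)-F\big((j-1)^T\big).
\]
We have $f_j(0)=0$, and $f_j$ is nondecreasing because a server can stay
idle. These values determine $F$ approximately, through
\[
 G(\kappa)=\sum_t\sum_{j\le\kappa_t}\big(f_j(t)-f_j(t-1)\big).
\]
Part (ii) below is a form of the allocation estimate of \cite{CMP,BBMN}.

\begin{lemma}\label{lem:local}
 (i) If $\kappa$ and $\kappa'$ agree on an interval $I$ and are smaller
 than $k$ there, then
 $F(\kappa+1_I)-F(\kappa)\le F(\kappa'+1_I)-F(\kappa')+4\delta$.

 (ii) $|F(\kappa)-G(\kappa)|\le4\delta\|\kappa\|$ for every quota $\kappa$.
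\end{lemma}

\begin{proof}
 (i) Take optimal solutions for $\kappa+1_I$ and for $\kappa'$, and view
 their parts inside $I$ as integral flows $\phi$ and $\phi'$. In the network,
 each $(t,x)$ is a pair of parallel arcs, one of capacity one with profit
 $p_t(x)$ and one of unlimited capacity with no profit. Moves are arcs
 between consecutive times. Each change of quota inside $I$ is a node that
 supplies or absorbs servers at no cost.

 These nodes have the same supplies in both flows, and $\phi$ carries one
 more unit across $I$. So a sign-conformal decomposition of $\phi-\phi'$
 contains a path from the start of $I$ to its end. Subtract this path from
 $\phi$ and add it to $\phi'$. Both flows remain feasible, their total
 profit is unchanged, and they now have the quotas $\kappa$ and
 $\kappa'+1_I$. At each end of $I$, each solution has gained or lost one
 point. This changes its matching cost with the neighbouring time by at most
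 $\delta$.

 (ii) Build $\kappa$ from the zero quota by adding, for $j=1,\dots,k$ in
 turn, the maximal intervals on which $\kappa\ge j$. There are $\|\kappa\|$
 of them. When $[t',t]$ is added, the current quota equals $j-1$ on it, as
 does $j^{t'-1}(j-1)^{T-t'+1}$. By (i), used in both directions, $F$
 increases by $f_j(t)-f_j(t'-1)$ up to an error of $4\delta$.
\end{proof}

Two histories can be compared cluster by cluster. Given disjoint subsets of
$V^+$, a \emph{run} of a schedule is a maximal sequence of consecutive
visits of one server in the same subset.

\begin{lemma}\label{lem:subst}
 Let $\hat c\le c$ be metrics, and let $K$ range over disjoint sets of
 $c$-diameter at most $\delta$. Let $\sigma$ and $\hat\sigma$ be divided
 into the same number of nonempty intervals, each interval of $\sigma$ being
 a single step or having weight at most $\delta$. Let $F_K$ refer to
 $(\sigma,c)$ and $\hat F_K$ to $(\hat\sigma,\hat c)$. Suppose that
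 \[
  \hat F_K(\kappa)\ge F_K(\kappa)-\delta\|\kappa\|-\theta_K,
  \qquad\theta_K\ge0,
 \]
 for all quotas constant on the intervals. Consider a schedule for $\sigma$
 with all its visits in the sets $K$ and with $R$ runs. Then there is a
 schedule for $\hat\sigma$ with the same ends, visiting only sets visited by
 the old one, whose $\hat c$-cost exceeds the old $c$-cost by at most
 $8\delta R+\sum_K\theta_K$.
\end{lemma}

\begin{proof}
 Trim each run to the intervals that lie entirely between the times of its
 first and last visits, these times included. At most two partly covered
 intervals are dropped, neither a single step, so a run loses reward at most
 $2\delta$. Let $R_K$ be the number of runs in $K$. Let $\kappa^K$ count the
 trimmed runs in $K$ that cover each interval, so that
 $\|\kappa^K\|\le R_K$.

 The trimmed runs in $K$ form a solution with quota $\kappa^K$, once we
 match runs that end with runs that begin at the same boundary. Each such
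 match costs at most $\delta$. So the rewards of the original runs in $K$,
 minus the lengths of the moves inside them, total at most
 \[
  F_K(\kappa^K)+3\delta R_K\le\hat F_K(\kappa^K)+4\delta R_K+\theta_K .
 \]

 In the new schedule a server stays in $K$ during each of its trimmed runs
 in $K$, and the servers in $K$ follow an optimal solution for
 $\hat F_K(\kappa^K)$. That solution may drop a server whose run continues.
 This happens at most once for each run that ends, and the server is moved
 to a position left free, at cost at most $\delta$. Between runs the servers
 travel directly. The two ends of a run have moved by at most $\delta$ each,
 and a run trimmed to nothing is bypassed at extra cost at most $\delta$.
 The total excess is at most $7\delta R+\sum_K\theta_K$.
\end{proof}

To \emph{cut} a history at $\tau$ means to remove repeatedly its longest
prefix of weight at most $\tau$, or its first step if that step is heavier.
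Two consecutive intervals so obtained weigh more than $\tau$ together. So
there are at most $2|\sigma|/\tau+1$ intervals.

We now define the basic rewriting. Let $\Pi$ be a partition of $V$ into
parts of diameter at most $2^\ell$. Let $\sigma$ be \emph{$\ell$-fine},
meaning that it has no reward on leaves longer than $2^{\ell-1}$. A
\emph{cluster} $K$ is a part of $\Pi$ together with its leaves of length at
most $2^{\ell-1}$, and has diameter at most $2^{\ell+1}$. Fix a point $x_K$
of the part and call the leaves $\langle x_K,\ell,j\rangle$, $j\in[k]$, the
\emph{slots} of $K$.

The \emph{contraction} $\sigma^\Pi$ is obtained by cutting $\sigma$ at
$2^\ell$ and replacing each interval $(t',t]$ by a single step. This step
puts the reward $f_j(t)-f_j(t')$ on the $j$-th slot of every cluster $K$,
where $f_j$ is computed for $\sigma$, $K$ and the metric $d$. The slots of
$K$ receive $F(k^T)$ in total, which is at most the reward that $\sigma$ has
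in $K$. From now on $b=512$.

\begin{lemma}\label{lem:contract}
 Let $d\le c\le2d$. A schedule for $\sigma$ with $R$ runs in the clusters
 yields a schedule for $\sigma^\Pi$ with the same ends, whose $c$-cost is
 larger by at most $b\,2^\ell R$. It visits only slots of clusters visited
 by the old schedule.
\end{lemma}

\begin{proof}
 Apply Lemma~\ref{lem:subst} with $\hat c=c$ and $\delta=64\cdot2^\ell$ to
 the clusters together with their slots. Servers sitting on the slots
 $1,\dots,\kappa_t$ show that $\hat F_K(\kappa)\ge G(\kappa)$. The slots
 carry no reward in $\sigma$ and $c\ge d$, so Lemma~\ref{lem:local} gives
 $F_K(\kappa)\le G(\kappa)+8\cdot2^\ell\|\kappa\|$.
\end{proof}

The potential is defined through realizations and not through the values of
$W$. To bound it we reproduce the contracted history algebraically inside
the original one.

\begin{lemma}\label{lem:potential}
 Let $H$ end with the pieces $\sigma_1,\sigma_2,\dots$, and replace each
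 $\sigma_i$ by a contraction at level $\ell_i$. Then $\Psi$ falls by at most
 $40k(k+1)\sum_i2^{\ell_i}$.
\end{lemma}

\begin{proof}
 Consider one piece $p_1,\dots,p_T$, contracted at level $\ell$. Put
 $\delta=2^{\ell+1}$ and $h=5\delta$, which is the length of a slot's edge.

 \emph{A moving basis for a cluster $K$.} The following matrices use the
 index set $K\times[k]$. Let $D_t$ be diagonal, with $z^{-p_t(x)}$ at $(x,1)$
 and $1$ elsewhere. Let $\Gamma_t$ have the entry $\gamma z^{d(x,y)}$ in
 position $((x,i),(y,i'))$. Let $E$ have $k$ rows and $E'$ have $k$ columns,
 with entries $\gamma$. Each $\gamma$ is a new indeterminate. For
 $0\le t\le T$ put
 \[
  Q_t=E\,\Gamma_1D_1\cdots\Gamma_tD_t,\qquad
  Q'_t=\Gamma_{t+1}D_{t+1}\cdots\Gamma_TD_T\,E' .
 \]
 The $k\times k$ matrix $\Phi=Q_tQ'_t$ does not depend on $t$. Let $\mu_j$
 be its leading principal minor of order $j$, with $\mu_0=1$. The
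 Cauchy--Binet formula expands $\mu_j$ over the routes of $j$ servers, with
 distinct monomials. Hence $\nu(\mu_j)=-F(j^T)$.

 So we can factor $\Phi=\Phi_-\Phi_+$, with $\Phi_-$ unit lower triangular
 and $\Phi_+$ upper triangular. The entry $(j,w)$ of $\Phi_-^{-1}Q_t$ is a
 quotient with denominator $\mu_{j-1}$. Its numerator is the minor $\mu_j$
 with the last column taken from column $w$ of $Q_t$. By Cauchy--Binet this
 numerator expands over routes with quota $j^t(j-1)^{T-t}$, so the entry has
 valuation at least $-f_j(t)$.

 Likewise the entry $(w,j)$ of $Q'_t\Phi_+^{-1}$ has denominator $\mu_j$,
 and its numerator is the minor $\mu_j$ with the last row taken from row $w$
 of $Q'_t$. Its valuation is at least
 \[
  F(j^T)-F\big((j-1)^tj^{T-t}\big)\ge f_j(t)-4\delta,
 \]
 by Lemma~\ref{lem:local}(i) for the interval $(t,T]$.

 Multiply row $j$ of $\Phi_-^{-1}Q_t$ by $z^{f_j(t)}$ and column $j$ of
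 $Q'_t\Phi_+^{-1}$ by $z^{-f_j(t)}$. We obtain matrices $U(t)$, with rows
 $U_j(t)$, and $U'(t)$, such that
 \begin{gather}
  U(t)U'(t)=\mathrm{Id},\qquad \nu(U(t))\ge0,\qquad
  \nu(U'(t))\ge-4\delta, \label{eq:frame}\\
  U_j(t-1)\,\Gamma_tD_t=z^{-(f_j(t)-f_j(t-1))}\,U_j(t).\label{eq:evolve}
 \end{gather}
 The bounds on $\nu$ hold for every entry.

 \emph{Simulating the piece.} Let $\hat M$ denote the generic realization
 of the new history. Suppose that a realization $M$ of the old history has
 been built up to the start of the piece, with $z^\theta\hat M_x\subseteq
 M_x$ for all $x$. We continue $M$ through the piece so that the same holds
 at its end with $\theta+4h$ in place of $\theta$. Multiply all vectors of
 $\hat M$ by $z^{\theta+2h}$, so that initially
 $\hat M_x\subseteq z^{2h}M_x$.

 For a slot $y$, let $a_y$ be the last vector added at $y$ during the piece,
 up to a unit of $\OO$, or $0$ if there is none. Let $J_y$ be the part of
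 $\hat M_y$ generated by all pairs except those added at $y$ during the
 piece. We claim that $\hat M_y=\OO a_y+J_y$, and that a reward $p$ at $y$
 has the effect
 \begin{equation}\label{eq:slot}
  a_y\leftarrow z^{-p}(a_y+v)\quad\text{for some }v\in J_y .
 \end{equation}
 Indeed, if $a_y\ne0$, the generic vector of $\OO a_y+J_y$ contains $a_y$
 with a coefficient $\gamma\alpha+\alpha'$. Here $\alpha$ is a unit,
 $\alpha'\in\OO$, and neither involves the new indeterminate $\gamma$. This
 coefficient is a unit, which gives \eqref{eq:slot}. By \eqref{eq:slot} the
 old $a_y$ lies in the new $\OO a_y+J_y$, which completes the induction.
 When $p=0$ we use \eqref{eq:slot} with $v=0$.

 For a cluster $K$ with slots $y_1,\dots,y_k$, form the matrix
 $\Xi=\sum_ja_{y_j}U_j(t)$, whose columns are indexed by $K\times[k]$. We
 keep the following invariant at the ends $t$ of the intervals of the
 contraction: \emph{column $(x,i)$ of $\Xi$ lies in $M_x$.} It holds at
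 $t=0$, where $\Xi=0$. By \eqref{eq:frame}, the vectors $a_{y_j}$ are the
 columns of $\Xi U'(t)$, so the invariant implies
 \begin{equation}\label{eq:content}
  a_{y_j}\in z^{-4\delta-\delta}M_{x_K}=z^{-h}M_{x_K}.
 \end{equation}

 Distinct slots of clusters $K$ and $K'$, possibly equal, are at distance
 $2h+d(x_K,x_{K'})$. The pairs older than the piece contribute to $J_y$ only
 vectors of $z^{2h}M_y$. So \eqref{eq:content}, at the present and earlier
 times, gives for every slot $y$ of $K$
 \[
  J_y\subseteq z^hM_{x_K}\subseteq M_x\quad\text{for all }x\in K .
 \]
 As $\nu(U(t))\ge0$, replacing each $a_y$ by the vector $a_y+v$ of
 \eqref{eq:slot} preserves the invariant.

 Now go through the steps $t$ of the next interval. At each of them choose
 as $v_x$ the column $(x,1)$ of $\Xi\Gamma_t$, which lies in $M_x$, and
 replace $\Xi$ by $\Xi\Gamma_tD_t$. Every column stays in its module. By
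 \eqref{eq:evolve}, over the whole interval each $a_y+v$ is multiplied by
 the factor $z^{-p}$ of \eqref{eq:slot}. This proves the invariant.

 At the end of the piece, \eqref{eq:content} shows that every vector $q$
 added at a slot $y$ satisfies $z^{2h}q\in M_y$. Hence
 $z^{2h}\hat M_x\subseteq M_x$ for all $x$, as required.

 After all the pieces, $\theta=40\sum_i2^{\ell_i}$ and
 $z^{2\theta}\hat\LL\subseteq\LL$. By \eqref{eq:special},
 $\Psi(H)\le\vol\LL\le\vol\hat\LL+k(k+1)\theta$.
\end{proof}

\section{Choosing the clusters.}
\label{sec:choose}

Let $B(x,t)$ denote a closed ball in $V$. We use the partitions of
\cite{CKR,FRT}, analysed on balls as in \cite{MN}, with limited independence
as in \cite{Indyk}.

\begin{lemma}\label{lem:partition}
 There is $m=n^{O(1)}$ such that for each level $\ell$ one can compute in
 polynomial time a list of $m$ partitions of $V$ into parts of diameter at
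 most $2^\ell$, with the following property. For $x\in V$ and
 $t\le2^{\ell-4}$, a uniformly random member of the list splits $B(x,t)$
 with probability
 \[
  O\Big(\frac{t}{2^\ell}\,\log\frac{|B(x,2^\ell)|}{|B(x,2^{\ell-3})|}\Big).
 \]
\end{lemma}

\begin{proof}
 Number the points and take a prime $\pi\in[n,2n]$. Order the points by
 their values under a random polynomial of degree at most four modulo $\pi$,
 breaking ties by number. Suppose a point has value $v$. Among $e$ given
 other points, the number with a smaller value is a sum of 4-wise
 independent indicators with mean $\mu=ev/\pi$. By the fourth moment it is
 zero with probability at most $4/\mu^2$ when $\mu\ge1$. Averaging over $v$,
 a given member of a set of $i$ points comes first in that set with
 probability $O(1/i)$.

 Choose $R$ uniformly in $[2^{\ell-2},2^{\ell-1}]$ and assign each point to
 the first point within distance $R$ of it. Let $y_1,y_2,\dots$ be the
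 points by increasing distance from $x$. If $B(x,t)$ is split, then the
 first point $y_i$ within distance $R+t$ of $x$ satisfies
 $|d(x,y_i)-R|\le t$ and precedes $y_1,\dots,y_{i-1}$. For a given $i$ this
 has probability $O(t2^{-\ell}/i)$, and it requires
 $2^{\ell-3}<d(x,y_i)\le2^\ell$. Summing over $i$ gives the bound.

 There are at most $m=(2n)^5(n^2+1)$ outcomes. List each outcome of
 probability $q$ at most $\lfloor2mq\rfloor$ times. These limits sum to at
 least $m$, so we can fill a list of length $m$. No probability is more than
 doubled.
\end{proof}

For a large absolute constant $\beta$ put
\[
 L=\big\lceil\beta(\varepsilon^{-1}\log n+\log\log4\Delta)\big\rceil,
 \qquad N=2^L,\qquad u_s=N^{20(s-1)} .
\]
\emph{Stage} $s\ge1$ consists of the $L$ levels with
$u_s\le2^\ell<Nu_s$. Its \emph{list} consists of the $mL$ pairs
$(\ell,\Pi)$ that Lemma~\ref{lem:partition} gives for these levels. Let $S$
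be the least index with $u_S\ge\Delta$, so that $S\le\log4\Delta$. The space
$V^+$ has the leaves of the stages $1,\dots,S$. We take $\beta$ so large
that every constant and every fixed polynomial in $n,S,L$ occurring below is
at most $\sqrt N$.

For $x,y\in V^+$, let $\lambda_s(x,y)$ be the average over the list of stage
$s$ of the quantity that equals $2^\ell$ if $\Pi$ separates their base
points, and $0$ otherwise. This is a pseudometric. If the base points are at
distance $t$, then
\begin{equation}\label{eq:lambda}
 \sum_{s\ge1}\lambda_s(x,y)=O\Big(\frac{\log n}{L}\Big)\,t .
\end{equation}
Indeed, the levels with $2^\ell<16t$ contribute at most $32t/L$, and for the
others the logarithms in Lemma~\ref{lem:partition} telescope.

By \eqref{eq:lambda} and Lemma~\ref{lem:contract}, a fixed schedule loses
little over all the stages together. This is not enough for condition (B),
because the schedule that attains $W(A)$ may be a different one at each
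stage. The next lemma charges the loss of an optimal schedule to the
rewards, with weights that do not depend on the schedule and are summable
over the levels. Contraction displaces rewards slightly, so we let each unit
of reward have a nearby \emph{origin}.

\begin{lemma}\label{lem:loops}
 There are numbers $\omega_\ell(o)\ge0$, with
 $\sum_\ell\omega_\ell(o)=O(\log n)$ for every $o\in V$, such that the
 following holds. Let $\sigma$ be $\ell$-fine, and let each unit of its
 reward have an origin $o\in V$ within distance $2^{\ell-21}$ of its base
 point. Then for all configurations $X,Y$, and $\Pi$ uniform in the list of
 level $\ell$,
 \[
  \EE\big(C_d(\sigma^\Pi;X,Y)-C_d(\sigma;X,Y)\big)^+
  \le\sum_{\rm units}\omega_\ell(o)+\frac{|\sigma|}{N}+N^22^\ell .
 \]
\end{lemma}

\begin{proof}
 We measure distances between visits at their base points. Put
 \[
  r=2^{\ell-20},\qquad\tau_i=2^{16\cdot2^i},\qquad D_i=\tau_ir,
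 \]
 and let $i^*\ge1$ be the least index with $\tau_{i^*}\ge N^2$. Call a point
 $x\in V$
 \begin{itemize}
 \item \emph{sparse} if $|B(x,2^er)|\le2^{e/16}|B(x,r)|$ for all integers
  $e\ge1$;
 \item \emph{good} if it is sparse and $\Pi$ does not split $B(x,D_0)$;
 \item \emph{$i$-dominant}, for $1\le i\le i^*$, if it is good and
  $|B(x,4D_i)|<2|B(x,r)|$.
 \end{itemize}
 No point is $(i^*+1)$-dominant. Take an optimal schedule from $X$ to $Y$.
 We delete its visits that are not good and apply Lemma~\ref{lem:contract}.
 The task is to count the runs that remain.

 \emph{Segments.} Fix a server. Its sequence of good visits, if not empty,
 is its single $(i^*+1)$-segment. Split each $(i+1)$-segment into
 $i$-segments, starting a new one at the first good visit that is farther
 than $D_i$ from the start of the current one. Let $n_i$ be the number of
 $i$-segments. A $0$-segment lies in one cluster, so the server is left with
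 at most $n_0$ runs.

 Let $1\le i\le i^*$, and take points of one $i$-segment whose balls of
 radius $r$ are disjoint. If $x$ is the one whose ball has the fewest
 points, all these balls lie in $B(x,4D_i)$. As $x$ is sparse, there are at
 most $g_i=\lfloor(4\tau_i)^{1/16}\rfloor$ of them, and
 $3g_i\le\tau_i^{1/8}$. If there are at least two, then $x$ is not
 $i$-dominant. So the $i$-dominant visits of an $i$-segment are pairwise
 within distance $2r$. Both conclusions also hold for $i=i^*+1$, with
 $g_{i^*+1}=n$.

 Let $w_i$ be the reward that the server collects, in the optimal schedule,
 at visits that are not $i$-dominant. We claim that
 \begin{equation}\label{eq:rec}
  n_i\le3g_{i+1}\big(n_{i+1}+4w_{i+1}/D_i\big)\qquad(0\le i\le i^*).
 \end{equation}
 Write $D=D_i$, $g=g_{i+1}$, and ``dominant'' for $(i+1)$-dominant. In each
 $(i+1)$-segment, divide the starts of the $i$-segments into groups of
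 $2g+1$ consecutive ones and a smaller remainder. It suffices to show that
 during each group the server collects a reward of at least $D/4$ at visits
 that are not dominant.

 Take a maximal set of starts in the group with disjoint balls of radius
 $r$. It has at most $g$ members, and every start in the group is within
 $2r$ of one of them. So the group contains three starts $y^-,y,y^+$, in
 this order, that are pairwise within $4r$. Consider the stretch from $y^-$
 to $y$ and the stretch from $y$ to $y^+$.

 Suppose first that each stretch contains a dominant visit farther than
 $D/4$ from $y$. Then all dominant visits of the segment are farther than
 $D/4-2r$ from $y$. Delete the visits strictly between the last dominant
 visit before $y$ and the first one after $y$. This shortens the route by at
 least $2(D/4-2r)-2r\ge D/4$.

 Otherwise, in one of the stretches all dominant visits are within $D/4$ of
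 $y$. Consecutive starts are more than $D$ apart, so this stretch contains a
 start $y'$ farther than $D-4r$ from $y$. Among the good visits within $D/4$
 of $y$, take the last before $y'$ and the first after $y'$. Both belong to
 the stretch. Deleting the visits strictly between them shortens the route
 by at least $2(3D/4-4r)-D/2\ge D/4$.

 In both cases no deleted visit is dominant. The shortcut property gives the
 required reward and proves \eqref{eq:rec}.

 For $i<i^*$ we have
 $\prod_{v=1}^{i+1}3g_v\le\tau_{i+1}^{1/4}=\tau_i^{1/2}<N$. Unrolling
 \eqref{eq:rec} therefore gives
 \[
  r\,n_0\le4\sum_{i<i^*}\tau_i^{-1/2}w_{i+1}
  +12nN^{-3/2}w_{i^*+1}+3nNr .
 \]
 Multiply by $2^{20}b$ and sum over the servers. The last two terms
 contribute at most $|\sigma|/N+N^22^\ell$. The first sum and the deleted
 visits together charge a unit of reward with base point $x$ at most a
 constant times
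 \[
  1[x\text{ is not good}]+
  \sum_{i\ge0}\tau_i^{-1/2}\,1\big[\,|B(x,4D_{i+1})|\ge2|B(x,r)|\,\big].
 \]
 Let $\omega_\ell(o)$ be the largest expected charge over $x\in B(o,r/2)$.

 \emph{Summing over the levels.} Put $\varphi(a)=\log|B(o,2^a)|$ for integer
 $a$. This function is nondecreasing, with values in $[0,\log n]$. For
 $x\in B(o,r/2)$ and $t\ge r$ we have
 $B(o,t/2)\subseteq B(x,t)\subseteq B(o,2t)$. Write $a=\ell-20$.

 The ball $B(x,D_0)$ is split with probability
 $O(\varphi(\ell+1)-\varphi(\ell-4))$, and these bounds sum to $O(\log n)$.

 The $i$-th indicator in the sum requires
 $\varphi(a+\log8\tau_{i+1})-\varphi(a-1)\ge1$. This holds for at most
 $\log(16\tau_{i+1})\log n$ values of $a$, and
 $\sum_i\tau_i^{-1/2}\log(16\tau_{i+1})$ is finite.

 Finally, if $x$ is not sparse, then for some $e\ge1$
 \[
  \varphi(a+e+1)-\varphi(a-1)>e/16\ge(e+2)/48 .
 \]
 Take the least such $a$, discard the $e+2$ values $a,\dots,a+e+1$, and
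 repeat. The intervals $[a-1,a+e+1]$ so chosen have disjoint interiors.
 Hence at most $48\log n$ levels are of this kind.
\end{proof}

For condition (C) we use metrics that set aside the losses of the stages
still to come. Put $c_S=d$ and, for $s=S,\dots,1$,
\[
 c^*_s=c_s+2b\lambda_s,\qquad c_{s-1}=c^*_s+b\lambda_{s+1}.
\]
By \eqref{eq:lambda}, all these metrics lie between $d$ and
$c_0\le(1+O(\log n/L))\,d\le2d$.

The off-line schedule is unknown, so the partitions have to be good for all
pairs of ends at once. There are exponentially many pairs, but their optimal
schedules lie in a space of small dimension. The \emph{vector} of a schedule
is the indicator vector of its moves between consecutive visits.

\begin{lemma}\label{lem:dimension}
 For any history and metric one can choose an optimal schedule for each pair
 of ends $X,Y$, of each size up to $k$, so that the vectors of these
 schedules span a space of dimension at most $(k|V^+|)^2\le N$.
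\end{lemma}

\begin{proof}
 Form the acyclic digraph with $k$ sources and $k$ sinks at every point, a
 vertex for every possible visit, and an arc for every possible move. Give
 each arc its own indeterminate, and a cost equal to its length minus the
 reward at its head. Order the monomials by cost and then lexicographically.
 This order is compatible with multiplication.

 The matrix of path sums from sources to sinks has $(k|V^+|)^2$ entries. By
 the Lindstr\"om--Gessel--Viennot lemma, the least monomial of a minor
 corresponding to $X,Y$ describes an optimal schedule, which we choose.
 Polynomials whose least monomials have linearly independent exponent
 vectors are algebraically independent, because distinct products of them
 have distinct least monomials. All the minors lie in a field generated by
 $(k|V^+|)^2$ elements. This bounds the rank of the exponent vectors, and
 the vectors of the schedules are projections of these.
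\end{proof}

We can now describe a \emph{compression at stage} $s\le S$. Write $u=u_s$.
The compression acts on a suffix $\sigma$ of $H$, called the \emph{window},
and is given a number $P_s\ge\max(|\sigma|,N^{24}u)$. The window has rewards
only on $V$ and on leaves of earlier stages, so it is $\ell$-fine for every
level of stage $s$. We assume that each of its units has an origin within
distance $2^{-21}u$ of its base point.

Cut the window at $N^{20}u$ into \emph{blocks}, and cut each block at $N^6u$
into \emph{pieces}. There are at most $3P_s/(N^{20}u)$ blocks, each with at
most $3N^{14}$ pieces. So there are at most $9P_s/(N^6u)$ pieces in all.

Let $\pi$ be the least prime that is at least $mL$ and at least the number
of pieces. A \emph{seed} is a pair $(\alpha,\alpha')$ of residues modulo
$\pi$. It assigns to the $i$-th piece the entry $(\ell_i,\Pi_i)$ of the list
of stage $s$ whose number is $((\alpha+\alpha'i)\bmod\pi)\bmod mL$. For a
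random seed these entries are pairwise independent, and each entry of the
list has probability at most $2/(mL)$. Contracting every piece with its own
entry gives a history $\hat\sigma$.

\begin{lemma}\label{lem:compress}
 In deterministic time polynomial in $N$ and the bit size of $H$ one can
 find a seed for which replacing $\sigma$ by $\hat\sigma$ has the following
 properties.
 \begin{itemize}
 \item[(a)] $\Psi$ falls by at most $P_s/N$.
 \item[(b)] $W(A)$ rises by at most
  $\frac8L\sum_{\rm units}\sum_{\ell}\omega_\ell(o)+9P_s/N$, where the sums
  are over the units of $\sigma$ and the levels of stage $s$.
 \item[(c)] $C_{c_s}(\hat\sigma;X,Y)\le C_{c_{s-1}}(\sigma;X,Y)+P_s/N$ for
  all configurations $X,Y$.
 \end{itemize}
\end{lemma}

\begin{proof}
 Property (a) holds for every seed, by Lemma~\ref{lem:potential} and the
 bound on the number of pieces.

 For (b), split a schedule that attains $W(A)$ at the boundaries of the
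 pieces, and apply Lemma~\ref{lem:loops} to each piece. The rise of $W(A)$
 is bounded by a nonnegative random variable with mean at most
 \[
  \frac2L\sum_{\rm units}\sum_\ell\omega_\ell(o)
  +\frac{2P_s}{N}+\frac{18P_s}{N^3}.
 \]
 By Markov's inequality, at least three quarters of the seeds satisfy (b).

 We cannot check (c) for each pair $X,Y$. Instead we give a polynomial time
 test that implies (c) and is passed by more than half of the seeds. The
 algorithm tries all $\pi^2$ seeds and, among those that pass, takes one
 that minimizes the new value of $W(A)$. That seed has all three properties.

 \emph{The test.} For an entry $(\ell',\Pi')$ of the list of stage $s+1$,
 let $\sigma^\circ$ be $\sigma$ without the rewards whose base point $x$ has
 $B(x,Nu)$ split by $\Pi'$. Let $K$ be a part of $\Pi'$ together with its
 leaves of stages up to $s$. Its $c^*_s$-diameter is at most
 $\delta'=4\cdot2^{\ell'}$. For this set, let $F,G$ refer to
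 $(\sigma^\circ,c^*_s)$ and let $\hat F,\hat G$ refer to $(\hat\sigma,c_s)$.
 Put
 \[
  \theta_K=\max_\kappa\big[G(\kappa)-\hat G(\kappa)-8\delta'\|\kappa\|\big]
  \ge0,
 \]
 the maximum being over the quotas that are constant on blocks.

 The values $f_j(t)$ are found by minimum cost flows. Then $\theta_K$ is
 found by dynamic programming over the blocks, with $k+1$ states. Let
 $\Theta$ be the sum of the $\theta_K$ over all entries and all parts. The
 seed passes if $\Theta\le P_s/N^2$.

 \emph{Passing implies (c).} By Lemma~\ref{lem:local}(ii),
 $\hat F(\kappa)\ge F(\kappa)-16\delta'\|\kappa\|-\theta_K$. A block is a
 single step or weighs at most $N^{20}u\le2^{\ell'}$. So
 Lemma~\ref{lem:subst} applies to $(\sigma^\circ,c_s^*)$ and
 $(\hat\sigma,c_s)$, with the blocks as intervals and
 $\delta=64\cdot2^{\ell'}$.

 Take a schedule that attains $C_{c_{s-1}}(\sigma;X,Y)$, and let $C^*$ be
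 its $c^*_s$-cost. Let $R$ be the number of its moves whose ends have base
 points separated by $\Pi'$. After we delete the visits whose rewards were
 removed, it has at most $R+k$ runs. Therefore
 \[
  C_{c_s}(\hat\sigma;X,Y)\le
  C^*+b\,2^{\ell'}(R+k)+\big(|\sigma|-|\sigma^\circ|\big)+\Theta .
 \]
 Average over the list of stage $s+1$. By the definition of $c_{s-1}$, the
 mean of $C^*+b\,2^{\ell'}R$ is $C_{c_{s-1}}(\sigma;X,Y)$. We have
 $bk2^{\ell'}\le P_s/N^2$. By Lemma~\ref{lem:partition}, the mean of
 $|\sigma|-|\sigma^\circ|$ is $O(N^{-19}\log n)P_s$. This proves (c).

 \emph{Most seeds pass.} Fix an entry $(\ell',\Pi')$, a set $K$ and a block.
 Let $\sigma'$ be this block of $\sigma^\circ$, keeping only the rewards in
 $K$. For all ends $X,Y$ in $K$ choose $c^*_s$-optimal schedules for
 $\sigma'$ by Lemma~\ref{lem:dimension}. They do not depend on the seed.

 Regard one of them as a schedule for the block of $\sigma$, and convert it
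 piece by piece using Lemma~\ref{lem:contract} with the metric $c_s$. If it
 makes a visit with base point $x$, then $B(x,Nu)\subseteq K$. So the new
 schedule visits only slots that lie in $K$.

 Let $Z_i$ be $b\,2^{\ell_i}$ times the number of its moves between two
 visits of piece $i$ whose base points are separated by $\Pi_i$. The
 conversion raises the $c_s$-cost by at most
 \[
  \sum_iZ_i+3N^{14}\cdot bkNu\le\sum_iZ_i+N^{16}u .
 \]
 If $l_i$ is the $\lambda_s$-length of all its moves between two visits of
 piece $i$, then $\EE Z_i\le2bl_i$ and $0\le Z_i\le bmL\,l_i$. By the
 first inequality, $\sum_i\EE Z_i$ is at most the difference between the
 $c^*_s$-cost and the $c_s$-cost of the schedule.

 We bound $l_i$. It is zero if the piece is a single step. Otherwise the
 piece weighs at most $N^6u$. Follow one server through the piece by going
 from a visit to its last visit with the same base point, making one more
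 move, and repeating. This splits its route into closed walks and at most
 $n$ other moves. By the shortcut property the closed walks have total
 length, between base points, at most the reward they collect. By
 \eqref{eq:lambda} the same holds for their $\lambda_s$-length. Each other
 move has $\lambda_s$-length at most $Nu$. Hence $l_i\le N^6u+knNu$ and
 $Z_i\le N^7u$.

 Put $Z=\sum_i(Z_i-\EE Z_i)$. Pairwise independence gives
 $\EE|Z|\le\sqrt{3N^{14}}\,N^7u\le2N^{14}u$. For each seed, $Z$ is a linear
 function of the vector of the schedule. Among the chosen vectors take a
 basis of their span with the largest absolute determinant, as in \cite{AK}.
 It has at most $N$ members, and by Cramer's rule every chosen vector has
 coordinates in $[-1,1]$ in it. So the maximum of $|Z|$ over all ends has
 mean at most $2N^{15}u$.

 We have shown that, for all ends $X,Y$ in $K$ simultaneously, the new block
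 has a schedule inside $K$ of $c_s$-cost at most
 $C_{c^*_s}(\sigma';X,Y)+\zeta$, where $\zeta\ge0$ and
 $\EE\zeta\le2N^{16}u$.

 Let $\kappa$ be constant on blocks, and take an optimal solution for
 $F(\kappa)$. Make this replacement in every block, using the first and last
 multisets of the solution in that block as ends. We obtain
 $\hat F(\kappa)\ge F(\kappa)-\sum\zeta$, with the sum taken over the
 blocks. By Lemma~\ref{lem:local}(ii), $\theta_K\le\sum\zeta$, and so
 $\EE\theta_K\le6P_s/N^4$. There are at most $mLn\le N$ sets $K$ in the
 test. Hence $\EE\Theta\le6P_s/N^3$, and a random seed fails with
 probability at most $6/N$.
\end{proof}

\section{Bounded history WFA in polynomial time.}
\label{sec:alg}

The algorithm works in phases. A phase starts with the empty history, with
the current configuration as $A_0$, and with counters
$P_1=\dots=P_{S+1}=0$. The history is kept as a list of \emph{records}, each
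of which has a \emph{rank}. A request is processed as follows.
\begin{enumerate}
\item Serve it by rule \eqref{eq:rule} and add $p$ to all the counters. If
 $p>0$, the new step is a record of rank $0$.
\item Find the largest $s$ with $P_s\ge N^{24}u_s$. If there is none, stop.
\item If $s\le S$, compress at stage $s$ the window formed by all records of
 rank less than $s$. The result is one record of rank $s$. Reset
 $P_1,\dots,P_s$ to zero.
\item If $s=S+1$, discard the history and start a new phase.
\end{enumerate}

Ranks never increase along the history, so the window is a suffix. The
counter $P_s$ is the reward issued since the last compression at stage $s$
or higher in the phase. Contraction does not increase weight, so the window
weighs at most $P_s$.

A unit of reward issued for a request has the requested point as its origin.
In a contraction we match the units on the slots of a cluster injectively to
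the old units of that cluster, and they inherit their origins. Stage $s$
moves a base point by less than $Nu_s$. So the stages before $s$ have moved
it by at most $2N^{-19}u_s\le2^{-21}u_s$. Thus Lemma~\ref{lem:compress}
applies. Origins are used only in the analysis.

We first bound the time. After a request has been processed, every counter
is below its threshold. So a window of stage $s$, without its last step,
weighs less than $N^{24}u_s$. It has at most $2N^4+2$ blocks, each with at
most $3N^{14}$ pieces, and each piece contracts to at most $3N^6$ steps. A
record therefore has at most $N^{25}$ steps.

There are at most $N^{24}$ records of rank $0$. A record of rank $s\ge1$
accounts for at least $N^{24}u_s$ of the counter $P_{s+1}$, so there are at
most $N^{20}$ of them. The history thus never has more than $N^{46}$ steps.

All stored numbers have $O(L+\log\Delta)$ bits, and the metrics $c_s,c^*_s$
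become integral when multiplied by $mL$. The algorithm computes only the
lists of partitions, minimum cost flows and dynamic programs; it never
computes a realization or the potential. Its preprocessing, time per request
and memory are therefore
\[
 N^{O(1)}=n^{O(1/\varepsilon)}(\log4\Delta)^{O(1)} .
\]

We now check the conditions of Section~\ref{sec:cond} within a phase. For
each stage $s$, the values of $P_s$ at its compressions sum to at most $P$.
By Lemma~\ref{lem:compress}(a), the compressions lower $\Psi$ by at most
$SP/N$ in total.

A unit issued for a request has at most one descendant at any time, and it
takes part in at most one compression of each stage. By
Lemma~\ref{lem:compress}(b) and Lemma~\ref{lem:loops}, the compressions
raise $W(A)$ by at most $O(\log n/L)P+9SP/N$ in total.

Let the records be $\sigma_1,\dots,\sigma_q$, with ranks $s_1,\dots,s_q$.
With $X_0=A_0$, define
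\[
 W^+(Y)=\min_{X_1,\dots,X_q}\Big[\sum_{i=1}^q
 C_{c_{s_i}}(\sigma_i;X_{i-1},X_i)+c_0(X_q,Y)\Big]\ \ge\ W(Y).
\]
Follow the value of $W^+$ at the configuration of an optimal off-line
algorithm that starts the phase in $A_0$. Initially it is zero. A move of
that algorithm raises it by at most the $c_0$-length of the move. Appending
a reward $p$ at the request then lowers it by at least $p$, since the
off-line configuration contains the request. The records in a window of
stage $s$ use metrics that are at least $c_{s-1}$. So by
Lemma~\ref{lem:compress}(c), a compression raises the value by at most
$P_s/N$. Hence, with $\Opt$ the optimal cost of the phase so far,
\[
 \min_YW(Y)\le\big(1+O(\log n/L)\big)\Opt-P+SP/N .
\]

Since $kSL\le N$, conditions (A), (B) and (C) hold with
$\eta=\beta_0\log n/L$, for an absolute constant $\beta_0\ge1$ that does not
depend on $\beta$. We take $\beta\ge24\beta_0$, so that
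$\eta\le\varepsilon/24$.

It remains to add up the phases, as in \cite{Colussi}. Let there be $e$
completed phases, followed by a last one that may be empty. Let $\Opt_i$ be
the optimal cost of phase $i$ from the configuration in which our algorithm
starts it, and let $\Opt$ now refer to the whole sequence. Two
configurations in $V$ are at distance at most $k\Delta$, so
\[
 \sum_i\Opt_i\le\Opt+ek\Delta .
\]
In a completed phase $P\ge N^{24}\Delta$, and the first bound of
Lemma~\ref{lem:conditions} gives $k\Delta\le\eta\,\Opt_i$. Hence
$ek\Delta\le\eta\sum_i\Opt_i$ and $\sum_i\Opt_i\le\Opt/(1-\eta)$. By the
second bound of that lemma, the total cost is at most
\begin{align*}
 (1+16\eta)k\sum_i\Opt_i+2(e+1)k^2\Delta
 &\le\frac{1+18\eta}{1-\eta}\,k\cdot\Opt+2k^2\Delta\\
 &\le(1+\varepsilon)k\cdot\Opt+2k^2\Delta .
\end{align*}
This proves the Theorem.

\end{document}
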